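# A short proof of the asymptotic normality of functional Weibull tail-coefficient estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes and Girard (2016) introduced kernel estimators of the Weibull tail-coefficient in the presence of a functional covariate. We give a short proof of their asymptotic normality under the same model, second-order condition and rate conditions, with less smoothness required of the function defining the estimator. The estimated quantiles are studied on the cumulative hazard scale, where a single central limit theorem, free of any tail model, gives their joint limit. One integration then yields the result. We also correct the published asymptotic mean, which omits a kernel-dependent factor when the bias is not negligible.

**Keywords –** Weibull tail-distributions, functional covariate, kernel quantile estimator, cumulative hazard function.

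**AMS Subject classifications –** 62G32, 62G05, 62E20.

## 1 Introduction

A distribution has a Weibull tail with coefficient $\theta>0$ when its cumulative hazard function is regularly varying with index $1/\theta$. If the response $Y$ is observed together with a covariate $X$, this coefficient becomes a function $\theta(x)$. Gardes and Girard [6] estimate it, for $x$ in a semi-metric space, from the log-spacings of kernel estimators of large conditional quantiles. The asymptotic normality of these estimators is their Theorem 1.

Such kernel quantile estimators were studied for heavy tails in [2] and, with a functional covariate, in [5]. General tails are treated in [3], for finite dimensional covariates and twice differentiable survival functions. We refer to [7] for further work on functional extreme quantiles and to [10] for censored Weibull-tail data.

The proof in [6], which is the closest earlier work, follows the scheme of [5] and relies on six lemmas. The numerator and the denominator of the estimated survival function are studied separately, and a limit theorem is derived for their ratio. This limit is transferred to the quantiles by means of a tail equivalence lemma and the regular variation of the conditional density. The log-spacings of the true quantiles are then expanded, and a Taylor formula with second-order remainder concludes.

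Here, most of these steps are removed. First, the estimated quantiles are transformed by the true cumulative hazard function. Their joint distribution function then involves only thresholds whose exceedance probabilities are known exactly, so that neither a density nor a tail equivalence is needed. Second, each event of interest is expressed through the sign of one sum of independent variables, so that no ratio has to be studied. Third, the tail model is used once only, in an integral which delivers the bias and the random error together.

The first two devices are classical in other settings. Intermediate order statistics are commonly studied on the uniform or exponential scale and then mapped back by the quantile function, see Smirnov [11] and [8], Section 2.2. The sign argument is the usual one for monotone M-estimators, see Huber [9]. The inversion of quantile events is also used in [6]. Our contribution is to combine these ideas into a proof with a single lemma.

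The result is stated in Section 2, together with a correction to the asymptotic mean given in [6]. Section 3 shows on an example that this correction is necessary. Proofs are collected in Section 4.

## 2 Main result

Consider $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in E\times\mathbb R$, where $E$ carries a semi-metric $d$, and fix $x\in E$. Let $\bar F(y|\cdot)=\mathbb P(Y>y|X=\cdot)$ be a regular version of the conditional survival function. We assume that $\bar F(\cdot|x)$ is continuous, and strictly decreasing wherever it is smaller than one. Write $H(\cdot|x)=-\log\bar F(\cdot|x)$ for the cumulative hazard function and $q(\alpha|x)=H^{-1}(\log(1/\alpha)|x)$ for the quantile of order $\alpha\in(0,1)$. The conditional Weibull-tail model is

$$H^{-1}(y|x)=y^{\theta(x)}\ell(y|x),\tag{1}$$

with $\theta(x)>0$ and $\ell(\cdot|x)$ slowly varying.

The kernel $K$ vanishes outside $[0,1]$ and satisfies $0<C_1\le K\le C_2<\infty$ on $[0,1]$, see [4]. Given a bandwidth $h_n$, let $K_i=K(d(x,X_i)/h_n)$ and

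$$\hat{\bar F}_n(y|x)=\sum_{i=1}^nK_i\,\mathbb I\{Y_i>y\}\Big/\sum_{i=1}^nK_i,\qquad \hat q_n(\alpha|x)=\inf\{y,\ \hat{\bar F}_n(y|x)\le\alpha\}.$$

Fix $0<\tau_J<\dots<\tau_1\le1$, and set $v=(\log(1/\tau_1),\dots,\log(1/\tau_J))^t$ and $u=(1,\dots,1)^t$. The estimators of [6] are

$$\hat\theta_n(x)=\log(1/\alpha_n)\,\frac{\phi\big(\log\hat q_n(\tau_1\alpha_n|x),\dots,\log\hat q_n(\tau_J\alpha_n|x)\big)}{\phi(v)}.\tag{2}$$

Any value may be assigned to an estimator when its formula is undefined, an event whose probability will be seen to vanish. The assumptions are the following.

**(A.1)** $\phi:\mathbb R^J\to\mathbb R$ is measurable, differentiable at $v$ with $\phi(v)\neq0$, and $\phi(az+bu)=a\phi(z)$ for all $a>0$, $b\in\mathbb R$ and $z\in\mathbb R^J$.

**(A.2)** For $y\ge1$, $\ell(y|x)=c(x)\exp\int_1^y\varepsilon(t|x)\,dt/t$, where $c(x)>0$ and $\varepsilon(\cdot|x)$ is continuous and tends to $0$ at infinity.

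**(A.3)** $|\varepsilon(\cdot|x)|$ is regularly varying with index $\rho(x)\le0$.

Conditions (A.2) and (A.3) are those of [6]. Condition (A.1) is weaker than its counterpart there, which requires $\phi$ to be twice differentiable on $\mathbb R^J$ and homogeneous for all $a\ne0$.

Let $B(x,h_n)$ be the closed ball with center $x$ and radius $h_n$. Put $\varphi_x(h_n)=\mathbb P(X\in B(x,h_n))$ and $\mu_x^{(r)}(h_n)=\mathbb E(K_1^r)$, and define

$$\Lambda_n(x)=\left(n\alpha_n\frac{(\mu_x^{(1)}(h_n))^2}{\mu_x^{(2)}(h_n)}\right)^{-1/2},\qquad \kappa_n(x)=\frac{\mu_x^{(1)}(h_n)}{\big(\varphi_x(h_n)\,\mu_x^{(2)}(h_n)\big)^{1/2}}.$$

The bounds on $K$ and the Cauchy–Schwarz inequality give

$$\Lambda_n^{-1}(x)=\kappa_n(x)\sqrt{n\varphi_x(h_n)\alpha_n}\quad\text{with}\quad C_1/C_2\le\kappa_n(x)\le1.\tag{3}$$

For $\eta\in(0,1)$, the effect of the smoothing is measured by

$$\Delta_n(x)=\sup\left\{\left|\frac{\bar F(q(\beta|x)|x')}{\beta}-1\right|,\ x'\in B(x,h_n),\ (1-\eta)\tau_J\alpha_n\le\beta\le(1+\eta)\alpha_n\right\}.$$

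Finally, let $\Sigma$ be the matrix with entries $\Sigma_{j,k}=1/\tau_{j\wedge k}$. Write $\nabla\log\phi(v)=\nabla\phi(v)/\phi(v)$ and $V_\phi=(\nabla\log\phi(v))^t\,\Sigma\,\nabla\log\phi(v)$.

**Theorem 1.** *Assume model (1) and* **(A.1)**–**(A.3)**. *Let $h_n\to0$ and $\alpha_n\to0$ be such that $\varphi_x(h_n)>0$, $n\varphi_x(h_n)\alpha_n\to\infty$ and, for some $\eta\in(0,1)$,*

$$\sqrt{n\varphi_x(h_n)\alpha_n}\,\big\{\Delta_n(x)\vee1/\log(1/\alpha_n)\big\}\to0.\tag{4}$$

*If the sequence $\lambda_n:=\sqrt{n\varphi_x(h_n)\alpha_n}\;\varepsilon(\log(1/\alpha_n)|x)$ is bounded, then*

$$\Lambda_n^{-1}(x)\big(\hat\theta_n(x)-\theta(x)\big)-\kappa_n(x)\lambda_n\xrightarrow{d}\mathcal N\big(0,\theta^2(x)V_\phi\big).\tag{5}$$

*In particular:*

*(i) If $\Lambda_n^{-1}(x)\,\varepsilon(\log(1/\alpha_n)|x)\to\lambda\in\mathbb R$, then*

$$\Lambda_n^{-1}(x)\big(\hat\theta_n(x)-\theta(x)\big)\xrightarrow{d}\mathcal N\big(\mu_\phi,\theta^2(x)V_\phi\big),\quad\text{where }\mu_\phi:=\lambda\,v^t\nabla\log\phi(v)=\lambda.\tag{6}$$

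*(ii) If instead $\lambda_n\to\lambda\in\mathbb R$, then (6) holds if and only if $\lambda=0$ or $\kappa_n(x)\to1$.*

Let us compare this statement with [6], Theorem 1. There, (6) is announced under the condition $\lambda_n\to\lambda$, while the proof uses the condition of (i). These two conditions differ by the factor $\kappa_n(x)$. They agree when $\lambda=0$ or when $K$ is constant on $[0,1]$, but not in general. Part (i) is thus the result that the argument of [6] establishes. Under the hypotheses as printed, (5) always holds, and (ii) says exactly when the printed mean is correct. The rate of convergence and the variance are unaffected.

## 3 Example

The family considered in [6], Section 3, is

$$\phi^{(p)}(z)=\Big(\sum_{j=2}^Jw_j(z_j-z_1)^p\Big)^{1/p},\qquad p\in\mathbb N\setminus\{0\},\ w_j\in\mathbb R.$$

Suppose that the sum is positive at $z=v$, and set $\phi^{(p)}(z)=0$ wherever it is negative. Then (A.1) holds and Theorem 1 applies. Requiring differentiability only at $v$ matters here. Indeed, a positively homogeneous function which is differentiable at the origin is linear, since $\phi(z)=\phi(az)/a\to z^t\nabla\phi(0)$ as $a\downarrow0$.

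We now show that the factor $\kappa_n(x)$ cannot be dropped. Let $X$ be uniform on $E=[0,1]$ with the usual distance, and take $x=0$ and $K(t)=(3/2-t)\,\mathbb I\{0\le t\le1\}$. For $h_n\le1$,

$$\varphi_x(h_n)=\mu_x^{(1)}(h_n)=h_n,\qquad \mu_x^{(2)}(h_n)=13h_n/12,\qquad \kappa_n(x)=\sqrt{12/13}.$$

Let $Y$ be independent of $X$, so that $\Delta_n(x)=0$. Choose for $H^{-1}$ a smooth increasing bijection from $(0,\infty)$ onto $\mathbb R$ equal to $y\exp(-2/\sqrt y)$ on $[1,\infty)$. Then $\theta(x)=1$ and $\varepsilon(y|x)=y^{-1/2}$.

Take $J=2$, $\phi(z)=z_2-z_1$, $\alpha_n=n^{-1/2}$ and $h_n=n^{-1/2}\log(1/\alpha_n)$. We obtain $n\varphi_x(h_n)\alpha_n=\log(1/\alpha_n)$, so that (4) holds and $\lambda_n=1$. All the hypotheses printed in [6] are met with $\lambda=1$, and yet the asymptotic mean given by (5) is $\sqrt{12/13}$.

## 4 Proofs

From now on, $x$ is omitted from the notation. We write $L_n=\log(1/\alpha_n)$, $\mu_r=\mu_x^{(r)}(h_n)$ and $\hat q_{n,j}=\hat q_n(\tau_j\alpha_n)$. By (3), the rate conditions of Theorem 1 amount to

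$$\Lambda_n\to0,\qquad\Delta_n=o(\Lambda_n),\qquad1/L_n=o(\Lambda_n),\qquad\varepsilon(L_n)=O(\Lambda_n).\tag{7}$$

### 4.1 Preliminary result

The true quantiles satisfy $H(q(\tau_j\alpha_n))=L_n+v_j$. Accordingly, define $\xi_n=(\xi_{n,1},\dots,\xi_{n,J})^t$ by

$$H(\hat q_{n,j})=L_n+v_j+\Lambda_n\xi_{n,j}.\tag{8}$$

The next lemma uses neither model (1) nor (A.1)–(A.3).

**Lemma 1.** *If $\alpha_n\to0$, $\Lambda_n\to0$ and $\Delta_n=o(\Lambda_n)$, then $\xi_n\xrightarrow{d}\mathcal N(0,\Sigma)$.*

**Proof of Lemma 1.** Fix $z\in\mathbb R^J$ and let $\beta_j=\tau_j\alpha_ne^{-\Lambda_nz_j}$. For $n$ large, every $\beta_j$ lies in $[(1-\eta)\tau_J\alpha_n,(1+\eta)\alpha_n]$. Introduce the independent and identically distributed vectors $T_1,\dots,T_n$ with coordinates

$$T_{i,j}=\frac{K_i\,\big(\mathbb I\{Y_i>q(\beta_j)\}-\tau_j\alpha_n\big)}{n\mu_1\tau_j\alpha_n\Lambda_n},$$

and let $S_n=T_1+\dots+T_n$. The probability that all the $K_i$ vanish is $(1-\varphi_x(h_n))^n$, which tends to $0$ since $n\varphi_x(h_n)\to\infty$ by (3). Outside this event, $\hat{\bar F}_n$ is nonincreasing and right-continuous, so that

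$$\xi_{n,j}\le z_j\iff\hat q_{n,j}\le q(\beta_j)\iff\hat{\bar F}_n(q(\beta_j))\le\tau_j\alpha_n\iff S_{n,j}\le0.\tag{9}$$

It remains to find the limit of $S_n$. Conditioning on $X_1$, the definition of $\Delta_n$ gives

$$\mathbb E\big(K_1^r\,\mathbb I\{Y_1>q(\beta_j)\}\big)=\mu_r\beta_j(1+O(\Delta_n)),\qquad r=1,2.$$

The product of the indicators with indices $j$ and $k$ is $\mathbb I\{Y_1>q(\beta_j\wedge\beta_k)\}$, and $n\alpha_n\mu_1^2\Lambda_n^2=\mu_2$. Hence

$$n\,\mathbb E(T_{1,j})=\frac{e^{-\Lambda_nz_j}-1+O(\Delta_n)}{\Lambda_n}\to-z_j,$$

$$n\,\mathbb E(T_{1,j}T_{1,k})=\frac{(\beta_j\wedge\beta_k)(1+O(\Delta_n))+O(\alpha_n^2)}{\tau_j\tau_k\alpha_n}\to\frac{\tau_j\wedge\tau_k}{\tau_j\tau_k}=\Sigma_{j,k},$$

$$|T_{1,j}|\le\frac{C_2\,\mu_1}{\tau_J\,\mu_2}\,\Lambda_n\le\frac{C_2}{\tau_JC_1}\,\Lambda_n\to0.$$

For $t\in\mathbb R^J$, the last two lines show that $n\,\mathbb E|t^tT_1|^3\to0$. The inequality $|e^{\mathrm ia}-1-\mathrm ia+a^2/2|\le|a|^3$ then yields

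$$\mathbb E\big(e^{\mathrm i\,t^tS_n}\big)=\Big(1+\frac{-\mathrm i\,t^tz-t^t\Sigma t/2+o(1)}{n}\Big)^n\to e^{-\mathrm i\,t^tz-t^t\Sigma t/2}.$$

Thus $S_n\xrightarrow{d}G-z$, where $G\sim\mathcal N(0,\Sigma)$. The coordinates of $G$ have no atoms, so (9) gives $\mathbb P(\xi_n\le z)\to\mathbb P(G\le z)$, the inequalities being understood coordinatewise. Since $z$ is arbitrary, the lemma is proved. ∎

### 4.2 Proof of the main result

We shall use the uniform convergence theorem ([1], Theorem 1.5.2): if $f$ is measurable and regularly varying with index $\rho$, then $f(ty)/f(y)\to t^\rho$ as $y\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$.

**Proof of Theorem 1.** Let $g=\log H^{-1}$, $\theta_n=\theta+\varepsilon(L_n)$ and $M=v_J+1$. By (1) and (A.2), $g'(y)=(\theta+\varepsilon(y))/y$ for $y>1$. Therefore, for $n$ large and $|s|\le M$,

$$L_n\,g'(L_n+s)-\theta_n=\big[\varepsilon(L_n+s)-\varepsilon(L_n)\big]-\frac{s}{L_n+s}\big(\theta+\varepsilon(L_n+s)\big).$$

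The last term is $O(1/L_n)$ uniformly in $s$. The function $\varepsilon$ is continuous and, by (A.3), ultimately nonzero, so its sign is ultimately constant. The uniform convergence theorem applied to $|\varepsilon|$ thus shows that the term in square brackets is $o(|\varepsilon(L_n)|)$ uniformly in $s$. In view of (7),

$$\sup_{|s|\le M}\big|L_n\,g'(L_n+s)-\theta_n\big|=o(\Lambda_n).\tag{10}$$

By Lemma 1, with probability tending to one, $|v_j+\Lambda_n\xi_{n,j}|\le M$ for all $j$. On this event and for $n$ large, (8) gives $\hat q_{n,j}=H^{-1}(L_n+v_j+\Lambda_n\xi_{n,j})>0$. Integrating (10), and recalling that $\theta_n\to\theta>0$, we get

$$\log\hat q_{n,j}=g(L_n)+\int_0^{v_j+\Lambda_n\xi_{n,j}}g'(L_n+s)\,ds=g(L_n)+\frac{\theta_n}{L_n}\big(v_j+\Lambda_n\xi_{n,j}+o_{\mathbb P}(\Lambda_n)\big).$$

Insert this in (2). By (A.1), the shift $g(L_n)$ disappears and the positive factor $\theta_n/L_n$ comes out of $\phi$. Since $\phi$ is differentiable at $v$,

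$$\hat\theta_n=\theta_n\,\frac{\phi\big(v+\Lambda_n\xi_n+o_{\mathbb P}(\Lambda_n)\big)}{\phi(v)}=\theta_n+\theta\,\Lambda_n\,\xi_n^t\,\nabla\log\phi(v)+o_{\mathbb P}(\Lambda_n).$$

By (3), $\Lambda_n^{-1}(\theta_n-\theta)=\Lambda_n^{-1}\varepsilon(L_n)=\kappa_n\lambda_n$, and (5) follows from Lemma 1.

Differentiating $\phi(av)=a\phi(v)$ at $a=1$ gives $v^t\nabla\log\phi(v)=1$, that is $\mu_\phi=\lambda$. Since $(\kappa_n\lambda_n)$ is bounded, passing to convergent subsequences in (5) shows that (6) holds if and only if $\kappa_n\lambda_n\to\lambda$. This is the assumption of (i). When $\lambda_n\to\lambda$, it is equivalent to $\lambda(\kappa_n-1)\to0$, which proves (ii). ∎
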